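\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ch}{\mathsf{c}}
\newcommand{\pmap}{p_{\mathrm{MAP}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Fraction of Bad Regular LDPC Codes below the MAP Threshold Is
$e^{-\Theta(n\log n)}$ on the BSC and the BEC: Proof by Cyclic Lifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many regular low-density parity-check codes are bad at a noise
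level where the typical code is good. For fixed degrees $3\le l<r$ on the
binary symmetric or erasure channel, and for noise $p$ below the MAP
threshold, we prove that the fraction of Tanner graphs whose bit-sampling
decoder has bit-error probability at least $\delta$ is
$\exp(-\Theta(\delta(\pmap-p))\,n\log n)$. Here $\delta$ is small and fixed,
$p$ is bounded away from zero, and the length $n$ tends to infinity through
multiples of $r$. The lower bound comes from constructions of bad codes. The
upper bound follows from a result for all binary symmetric memoryless channels
with finite output: the conditional entropy per bit deviates from its mean by
$\gamma$ with probability at most $n^{-\gamma n/2+o(n)}$, where martingale
methods give $e^{-\Omega(\gamma^2n)}$. The proof shows that almost every graph
has the same entropy per bit as its spatially coupled lift, and it counts the
exceptions.
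\end{abstract}

\section{Introduction}

Since Gallager \cite{Gal}, low-density parity-check (LDPC) codes have been
studied by drawing the Tanner graph at random. An ensemble analysis is
informative about a single code to the extent that the performance
concentrates.

For maximum a posteriori (MAP) decoding, the usual performance measure is the
conditional entropy per bit. Montanari \cite{Mon05} bounded its mean from
below by the Bethe, or replica-symmetric, formula. Giurgiu, Macris and Urbanke
\cite{GMU} used spatial coupling to prove equality for large degrees and even
check degree. Deviations from the mean were studied by M\'easson, Montanari
and Urbanke \cite{MMU}. They showed with Azuma's inequality that a deviation
of size $\gamma$ has probability at most $2e^{-b\gamma^2n}$ for a constant
$b>0$. Later work improved the constant \cite[Sec.~2.5.6]{RS}, and we know of
no bound that is better than exponential in $n$. Error exponents, which also
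involve the fluctuations of the noise, are a different question \cite{MR}.

Vuffray and Misiakiewicz \cite{VM} considered the bit-error probability
itself. Using loop calculus, they proved that for regular codes on the binary
symmetric channel (BSC) and the binary erasure channel (BEC), the error of the
bit-sampling decoder tends to zero in mean below a threshold
$p_{\mathrm{loop}}$. They proposed to sharpen the analysis by conditioning on
rare events of the graph ensemble. This raises two questions. How strong can
their concentration statement be made? And how rare must a property of the
graph be before it changes the threshold?

In this paper we answer both. Up to the MAP threshold, the fraction of graphs
with bit-error probability at least $\delta$ is at most $e^{-\Omega(n\log n)}$.
For small $\delta$ we construct enough bad graphs to show that this speed
cannot be improved. For noise bounded away from zero, the two bounds also agree
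up to constants in their dependence on $\delta$ and on the distance to the
threshold. It follows that no event of probability $e^{-o(n\log n)}$ moves the
threshold in either direction.

Our method compares an individual graph with its own cyclic lift. Rewiring the
copies of one check does not change the entropy if the posterior marginals of
its neighbors are independent, because their laws are invariant under rotation
of the lift. We show that all but a fraction $O(n^{-1/2})$ of the possible
neighborhoods have this property. Each exceptional check therefore costs a
factor $n^{-1/2}$, and a linear number of them costs $e^{-\Omega(n\log n)}$.
The entropy of the lift can in turn be computed by density evolution.

Several ingredients are borrowed. The use of spatial coupling to study an
uncoupled code is due to \cite{GMU}, where ensemble averages are compared by
convexity. Coupled codes were derived from graph covers in \cite{PSVC}. Our
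analysis of the lift adapts the potential and shift arguments of
\cite{KRU,YJNP,KYMP} and the area theorem \cite{MMRU}. Decorrelation by
revealing random symbols comes from \cite{Mon08,CKPZ}. The idea that
concentration of the free entropy makes the marginals themselves independent is
due to Barbier and Panchenko \cite{BP}. We need a version with a polynomial
bound and without exchangeability. Our deletion procedure resembles the
density-restoring partitions of \cite{GPW}.

Section~\ref{sec:main} states the results. Section~\ref{sec:lift} computes the
entropy of cyclic lifts. Section~\ref{sec:count} counts the graphs that differ
from their lifts and proves the upper bounds. Section~\ref{sec:bad} constructs
bad codes and proves the lower bounds. Section~\ref{sec:path} lists what
remains open.

\section{Main Results}\label{sec:main}

\subsection{Regular LDPC Codes on BMS Channels}

Fix integers $3\le l<r$. The length $n$ is always a multiple of $r$, and
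$m=ln/r$. Let $\mathcal G_n$ be the set of simple bipartite graphs on variable
nodes $V=\{1,\dots,n\}$ of degree $l$ and check nodes $C=\{1,\dots,m\}$ of
degree $r$. We write $\PP_\Gamma$ for the uniform measure on $\mathcal G_n$.
A graph is determined by the neighborhoods $\partial a$, $a\in C$, so
$|\mathcal G_n|\le n^{ln}$. Gallager's construction, in which each of $l$
layers of checks partitions $V$, produces $(n!/r!^{n/r})^l$ graphs. Hence
\begin{equation}\label{eq:size}
|\mathcal G_n|=n^{ln}e^{O(n)} .
\end{equation}
Here and below, a factor $e^{O(n)}$ may be larger or smaller than one.

A uniform codeword $X\in\{-1,1\}^n$ is sent over a binary memoryless symmetric
(BMS) channel $\ch$ with a finite output alphabet, and $Y$ is received.
Entropies are in bits, and $h_2$ is the binary entropy function. We set
\[
h(\Gamma,\ch)=\frac1nH(X\mid Y),\qquad
P(\Gamma,\ch)=\frac1n\sum_{i\in V}\PP[\widehat X_i\ne X_i],
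\]
where $\widehat X_i$ is drawn from the posterior law of $X_i$. Thus $P$ is the
bit-error probability of the bit-sampling decoder. It lies between the bit-MAP
error probability and twice that value. Both $h$ and $P$ are averaged over the
noise and depend only on the graph and the channel. Finally, $s(\ch)$ denotes
the value of $H(X\mid Y)$ for the single parity-check code of length $r$. It is
positive unless the channel is noiseless.

\subsection{Large Deviations of the Entropy and of the Bit-Error Probability}

\begin{thm}[Deviations of the Conditional Entropy]\label{thm:ent}
Let $3\le l<r$ and let $\ch$ be a BMS channel with finite output. The limit
$\bar h(\ch)=\lim_n\E_\Gamma[h(\Gamma,\ch)]$ exists, and for every $\gamma>0$
\begin{equation}\label{eq:entup}
\PP_\Gamma\big[\,|h(\Gamma,\ch)-\bar h(\ch)|\ge\gamma\,\big]
\le n^{-\gamma n/2+o(n)} .
\end{equation}
Conversely, if $0<\gamma<\frac{l-1}{r(r-1)}s(\ch)$, then
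\begin{equation}\label{eq:entlow}
\PP_\Gamma\big[\,h(\Gamma,\ch)\ge\bar h(\ch)+\gamma\,\big]
\ge n^{-(r-1)^2\gamma n/s(\ch)-o(n)} .
\end{equation}
\end{thm}

Now let $\ch_p$ be either the BSC with flipping probability $p\in[0,1/2]$ or
the BEC with erasure probability $p\in[0,1]$. The MAP threshold is
$\pmap=\sup\{p:\bar h(\ch_p)=0\}$. We will see that it lies in the interior of
the range of $p$.

\begin{thm}[Fraction of Bad Codes for the BSC and the BEC]\label{thm:bit}
Let $3\le l<r$. There is $C_1=C_1(l,r)>0$ such that for all $p<\pmap$, all
$\delta>0$ and all large $n$,
\begin{equation}\label{eq:bitup}
\PP_\Gamma\big[P(\Gamma,\ch_p)\ge\delta\big]\le n^{-C_1\delta(\pmap-p)n}.
\end{equation}
For every $p_0\in(0,\pmap)$ there are $C_2,\delta_0>0$, depending only on
$l,r,p_0$, such that for all $p\in[p_0,\pmap)$, all $\delta\in(0,\delta_0]$ and
all large $n$,
\begin{equation}\label{eq:bitlow}
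\PP_\Gamma\big[P(\Gamma,\ch_p)\ge\delta\big]\ge n^{-C_2\delta(\pmap-p)n}.
\end{equation}
In both statements, how large $n$ must be may depend on $p$ and $\delta$.
\end{thm}

\begin{cor}[Conditioning on Rare Events]\label{cor:cond}
In the setting of Theorem~\ref{thm:bit}, let $\mathcal E_n\subset\mathcal G_n$
satisfy $\PP_\Gamma[\mathcal E_n]\ge n^{-o(n)}$. Then
$\E_\Gamma[P(\Gamma,\ch_p)\mid\mathcal E_n]$ tends to zero for $p<\pmap$ and
stays bounded away from zero for $p>\pmap$. For every $\kappa>0$ and every
$p\in(0,\pmap)$, the first conclusion fails for some events of probability at
least $n^{-\kappa n}$.
\end{cor}

\begin{proof}
The first conclusion follows from \eqref{eq:bitup}. The second follows from
\eqref{eq:entup} and Fano's inequality $h\le h_2(P)$. For the last claim take
$\mathcal E_n=\{P\ge\delta\}$ with $\delta$ small and use \eqref{eq:bitlow}.
\end{proof}

\begin{rem}
The conditioning proposed in \cite{VM} therefore cannot give a threshold above
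$\pmap$ if the event has probability $n^{-o(n)}$. On the other hand, any
threshold proved after such conditioning is also valid for the original
ensemble. The corollary applies, for instance, when we restrict the allowed
connections between boundedly many classes of nodes of linear size, as in a
protograph, since such restrictions cost only $e^{-O(n)}$ whenever they can be
met with linearly many edges between the classes that are joined.
\end{rem}

\section{Conditional Entropy, Bethe Functional and Cyclic Lifts}\label{sec:lift}

\subsection{The Entropy and its Relation to the Bit-Error Probability}

We use the coset description of the code. A uniform word
$\sigma\in\{-1,1\}^n$ is sent, and the receiver sees $Y$ together with the
parities $S_a=\prod_{i\in\partial a}\sigma_i$. By channel symmetry this changes
neither $h$ nor $P$. We also allow \emph{subregular} graphs, whose checks have
degree $r$ and whose variables have degree at most $l$. Adding one check, or
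revealing one bit, lowers $nh$ by an amount in $[0,1]$.

We recall the standard calculus of BMS channels
\cite[Ch.~4]{RU}, \cite[Props.~3--11]{KYMP}. They form a compact convex set
$\mathcal X$. We write $x'\succeq x$ if $x'$ is degraded with respect to $x$.
This order is closed, monotone sequences converge, and the extreme elements are
the noiseless channel $\Delta_\infty$ and the useless channel $\Delta_0$. The
variable and check convolutions $\circledast$ and $\boxtimes$ are continuous,
bilinear, commutative, associative and monotone. Let $M_k(x)$ be the $2k$-th
moment of the posterior mean of the input. These moments determine $x$,
decrease under degradation, and are positive unless $x=\Delta_0$. They satisfy
$M_k(x\boxtimes y)=M_k(x)M_k(y)$. The channel entropy is linear and continuous,
and
\[
H(x)=1-\sum_{k\ge1}\alpha_kM_k(x),\qquad
H(x\circledast y)+H(x\boxtimes y)=H(x)+H(y),
\]
where $\alpha_k=1/(2k(2k-1)\ln2)$.

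Write $\langle x,y\rangle=H(x\circledast y)$. If $d,d'$ are differences of
channels and $x$ is a channel, the above identities give
\begin{equation}\label{eq:form}
\langle x,d\rangle=H(d)-H(x\boxtimes d),\qquad
\langle d,d'\rangle=\sum_k\alpha_kM_k(d)M_k(d').
\end{equation}
In particular,
\begin{equation}\label{eq:mono}
\text{if $d=y'-y$ with $y'\succeq y$, then $x\mapsto\langle x,d\rangle$ is
nondecreasing with values in $[0,H(d)]$.}
\end{equation}

Consider a segment $\ch^\tau=(1-\tau)\ch^0+\tau\ch^1$ with $\ch^1\succeq\ch^0$.
Let $e_i^\tau$ be the extrinsic channel from $\sigma_i$ to all observations
other than $Y_i$. In $H(\sigma\mid Y,S)=H(\sigma_i\mid Y,S)+H(\sigma\mid
\sigma_i,Y,S)$, only the first term depends on the channel at $i$. This gives
the area formula \cite{MMRU}
\begin{equation}\label{eq:area}
\frac{d}{d\tau}h(\Gamma,\ch^\tau)=\frac1n\sum_i\langle e_i^\tau,\ch^1-\ch^0\rangle .
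\end{equation}
By \eqref{eq:mono}, it follows that
\begin{equation}\label{eq:lip}
0\le h(\Gamma,\ch^1)-h(\Gamma,\ch^0)\le H(\ch^1)-H(\ch^0).
\end{equation}

The next lemma is a standard way to pass from entropy to bit error. See
\cite{Kas} for a recent use of the same idea.

\begin{lem}\label{lem:fano}
For $u\in[0,1]$ we have
$h(\Gamma,(1-u)\ch+u\Delta_0)\ge uM_1(\ch)P(\Gamma,\ch)$.
\end{lem}

\begin{proof}
Apply \eqref{eq:area} with $\ch^0=\ch$ and $\ch^1=\Delta_0$. Since
$e_i^\tau\succeq e_i^0$, the $i$-th term is at least
\[
\langle e_i^0-\Delta_\infty,\Delta_0-\ch\rangle
=\sum_k\alpha_kM_k(\ch)(1-M_k(e_i^0))\ge\tfrac12M_1(\ch)(1-M_1(e_i^0)).
\]
The sampling error of bit $i$ equals $\frac12(1-M_1(\ch\circledast e_i^0))$,
which is at most $\frac12(1-M_1(e_i^0))$. Integrate over $\tau\in[0,u]$.
\end{proof}

\subsection{The Bethe Functional}

For $x\in\mathcal X$ and $y=x^{\boxtimes(r-1)}$, define
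\begin{equation}\label{eq:bethe}
\phi(x,\ch)=H(\ch\circledast y^{\circledast l})+lH(x)
-\frac lrH(x^{\boxtimes r})-l\langle x,y\rangle,
\qquad \phi^*(\ch)=\max_{x\in\mathcal X}\phi(x,\ch).
\end{equation}
This is the functional of \cite{Mon05,GMU,KYMP}. The limit $\bar h$ will turn
out to be $\phi^*$. We derive everything we need about it, because we must
apply it to individual graphs.

\begin{lem}\label{lem:fix}
Every maximizer in \eqref{eq:bethe} satisfies
$x=\ch\circledast y^{\circledast(l-1)}$. Moreover
\begin{equation}\label{eq:spc}
0\le\phi^*(\ch)\le\frac{r-l}{r(r-1)}\,s(\ch).
\end{equation}
In particular $\phi^*(\Delta_\infty)=0$ and $\phi^*(\Delta_0)\le1-l/r$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:fix}.
\end{proof}

Coupled density evolution with window $w$ acts on a profile
$(v_z)_{z\in\mathbb Z}$ of channels by
\begin{equation}\label{eq:de}
x_z=\frac1w\sum_{k=0}^{w-1}v_{z-k},\qquad y_z=x_z^{\boxtimes(r-1)},\qquad
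\bar y_z=\frac1w\sum_{k=0}^{w-1}y_{z+k},\qquad
v_z\leftarrow\ch\circledast\bar y_z^{\circledast(l-1)} .
\end{equation}

\begin{lem}\label{lem:shift}
Let $x^*$ maximize $\phi(\cdot,\ch)$. Keep $v_z=x^*$ for $z\le0$, start from
$v_z=\Delta_0$ for $z\ge1$, and iterate \eqref{eq:de} at all $z\ge1$. The
profile converges. There is a channel $x_\infty$ with
$\phi(x_\infty,\ch)\ge\phi^*(\ch)-l/w$ such that the limit satisfies
$\bar y_z\preceq x_\infty^{\boxtimes(r-1)}$ for every $z$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:shift}.
\end{proof}

\subsection{The Entropy of a Cyclic Lift}

Fix integers $w\le L$. Give each edge $(i,a)$ of $\Gamma$ an independent
uniform offset $k_{ia}\in\{0,\dots,w-1\}$. The \emph{cyclic lift} has nodes
$(i,z)$ and $(a,z)$ for $z\in\mathbb Z_L$, and it joins $(i,z)$ to
$(a,z+k_{ia})$. Let $\widetilde h(\Gamma,\ch)$ be its conditional entropy
divided by $Ln$ and averaged over the offsets.

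\begin{prop}\label{prop:lift}
For every $\ch$ and $\varepsilon>0$ there are $w,L,g$ with the following
property for all large $n$. If a subregular graph on $n$ variables has girth
greater than $g$ and at least $m-\kappa n$ checks, then
\[
\phi^*(\ch)-\varepsilon\le\widetilde h(\Gamma,\ch)\le\phi^*(\ch)+\kappa+\varepsilon .
\]
\end{prop}

\begin{proof}
Repeatedly add a check on $r$ variables of degree less than $l$ that are
pairwise at distance greater than $g$. This keeps the girth above $g$, and it
is possible until only $O(1)$ variables have degree less than $l$. It lowers
$\widetilde h$ by at most $\kappa$. It thus suffices to prove
$|\widetilde h-\phi^*|\le\varepsilon$ for the completed graph.

Take $L=w^2$ and reveal all bits at the positions $1-w,\dots,0$ modulo $L$. The
resulting entropy per bit $h^\circ$ is within $1/w$ of $\widetilde h$. Consider
a segment $\ch^\tau$ as in \eqref{eq:area}, fix a number $t$ of iterations, and
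take $g=4t+8$. For all but $O(1)$ lifted variables, the computation tree of $t$
iterations is a regular tree with independent offsets. Discarding the
observations outside this tree degrades the extrinsic channel. By
\eqref{eq:mono} and \eqref{eq:area},
\[
\frac{d}{d\tau}h^\circ(\ch^\tau)\le G_{w,t}(\tau)+O(1/n),\qquad
G_{w,t}(\tau)=\frac1L\sum_{z=1}^{L-w}
\big\langle\bar y_z^{\circledast l},\ch^1-\ch^0\big\rangle .
\]
Here $\bar y_z$ results from $t$ iterations of \eqref{eq:de} for the channel
$\ch^\tau$, with $v_z=\Delta_\infty$ at the revealed positions and initial value
$\Delta_0$ elsewhere. The function $G_{w,t}$ takes values in $[0,1]$ and does
not depend on $\Gamma$.

An update at $z\ge1$ involves only positions greater than $1-w$. By induction,
the profile at the positions $z\ge1-w$ is therefore at least as good as the one
in Lemma~\ref{lem:shift}. With $x_\infty$ given by that lemma for $\ch^\tau$,
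\[
\limsup_{t\to\infty}G_{w,t}(\tau)\le
\big\langle(x_\infty^{\boxtimes(r-1)})^{\circledast l},\ch^1-\ch^0\big\rangle
=\partial_\tau\phi(x,\ch^\tau)\big|_{x=x_\infty}.
\]
As $w\to\infty$, every limit point of $x_\infty$ maximizes
$\phi(\cdot,\ch^\tau)$. The function $\tau\mapsto\phi^*(\ch^\tau)$ is a maximum
of affine functions with slopes in $[0,1]$. It is therefore Lipschitz, and
wherever it is differentiable its derivative is the slope of any maximizer.
Thus $\limsup_w\limsup_tG_{w,t}(\tau)\le\frac d{d\tau}\phi^*(\ch^\tau)$ for
almost every $\tau$. By Fatou's lemma, if we choose $w$, then $t$, then $n$
large enough,
\[
h^\circ(\ch^1)-h^\circ(\ch^0)\le\phi^*(\ch^1)-\phi^*(\ch^0)+\varepsilon/2 .
\]
On the segment from $\Delta_\infty$ to $\ch$ this gives
$h^\circ(\ch)\le\phi^*(\ch)+\varepsilon/2$. On the segment from $\ch$ to
$\Delta_0$ we use $h^\circ(\Delta_0)\ge1-l/r-1/w$ and Lemma~\ref{lem:fix}, and
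obtain $h^\circ(\ch)\ge\phi^*(\ch)-1/w-\varepsilon/2$. Taking
$w\ge2/\varepsilon$ concludes the proof.
\end{proof}

\section{Counting the Graphs that Differ from their Lifts}\label{sec:count}

\subsection{Decorrelation Estimates}

Group the $L$ copies of variable $i$ into one symbol
$\sigma_i\in\Sigma=\{-1,1\}^{\mathbb Z_L}$. The symbols are independent and
uniform. Let $T$ be the cyclic shift on $\Sigma$, and multiply symbols
coordinatewise. The $L$ copies of check $a$ in the lift provide the
\emph{twisted} observation, which consists of the offsets and of
$\prod_{i\in\partial a}T^{k_{ia}}\sigma_i$. In $L$ disjoint copies of $\Gamma$
they provide the \emph{straight} observation $\prod_{i\in\partial a}\sigma_i$.

Call a random vector $W$ a \emph{local observation} if the following hold.
It has $O(n)$ entries, each with an alphabet of bounded size. Each entry is a
function of some of the symbols and of its own independent noise. Each symbol
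enters a bounded number of entries. Implied constants below depend on these
bounds, but not otherwise on $W$.

\begin{lem}\label{lem:var}
If $W$ is a local observation with law $Q$, then $\Var(\log Q(W))=O(n)$.
\end{lem}

\begin{proof}
Let $\xi$ be a symbol or a noise variable, and let $I$ be the set of entries
that it enters. Then $\log Q(W_{I^c})$ does not depend on $\xi$. It differs from
$\log Q(W)$ by $\log Q(W_I\mid W_{I^c})$. This has bounded second moment,
because $W_I$ takes boundedly many values and $q\log^2q$ is bounded on $[0,1]$.
By the Efron--Stein inequality \cite[Thm.~3.1]{BLM}, the variance is at most
the sum of these $O(n)$ second moments.
\end{proof}

Let $\mu_i$ be the posterior law of $\sigma_i$ given $W$. We say that $W$ is
\emph{shift invariant} if, for each $i$, the random measure $\mu_i$ has the same
law as its image under $T$. A round of \emph{pins} of rate $\rho$ reveals each
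symbol independently with probability $\rho$. Variable $i$ is
\emph{$(\rho,\zeta)$-stable} if adding such a round to $W$ lowers
$H(\sigma_i\mid W)$ by at most $\zeta$.

\begin{lem}\label{lem:dec}
For all $L$ and $\beta>0$ there is $\zeta=\zeta(L,r,\beta)>0$ with the following
property. Fix $\rho\in(0,1)$ and let $W$ be a shift-invariant local
observation. Then all but $O(n^{r-1/2})$ of the tuples $(i_1,\dots,i_r)$ of
$(\rho,\zeta)$-stable variables satisfy
\begin{equation}\label{eq:twist}
\Big|H\Big(\prod_jT^{k_j}\sigma_{i_j}\Bigm|W\Big)
-H\Big(\prod_j\sigma_{i_j}\Bigm|W\Big)\Big|\le\beta
\qquad\text{for all }k\in\mathbb Z_L^r .
\end{equation}
\end{lem}

\begin{proof}
See Appendix~\ref{app:dec}.
\end{proof}

\subsection{Deletion and Interpolation}

For $K\subset C$, let $\Gamma_K$ be the graph that keeps only the checks in $K$.

\begin{prop}\label{prop:count}
Fix $\ch,w,L,g$ and $\beta,\kappa\in(0,1)$. All but at most
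$n^{ln-\kappa n/2}e^{O(n)}$ graphs in $\mathcal G_n$ have a set $K$ of at least
$m-\kappa n$ checks such that $\Gamma_K$ has girth greater than $g$ and
\[
|h(\Gamma_K,\ch)-\widetilde h(\Gamma_K,\ch)|\le(r+4)\beta .
\]
\end{prop}

\begin{proof}
Take $\zeta$ from Lemma~\ref{lem:dec}, and set $J=\lceil L/(\beta\zeta)\rceil$
and $\rho=\beta/J$. For $D\subset C$, $0\le t\le m$ and $0\le j\le J$, let
$W(D,t,j)$ consist of
\begin{itemize}
\item the channel outputs of all $Ln$ bits;
\item the twisted observations of the checks $a\in D$ with $a\le t$;
\item the straight observations of the checks $a\in D$ with $a>t$;
\item $j$ independent rounds of pins of rate $\rho$.
\end{itemize}
This is a local observation. It is shift invariant, since applying $T$ to all
symbols, outputs, parities and pinned values preserves the joint law.

For $a\notin D$ and $j<J$, let $\mathcal B(D,a,j)$ be the set of tuples of
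stable variables that violate \eqref{eq:twist} for $W(D,a,j)$. It has
$O(n^{r-1/2})$ elements, and \emph{it depends on $\Gamma$ only through
$\Gamma_D$}. Call $a\notin D$ \emph{$(D,j)$-bad} if $\partial a$, listed in
increasing order, belongs to $\mathcal B(D,a,j)$.

\emph{Deletion.} In round $0$, scan the checks in order. Delete a check if two
of its neighbors are within distance $g$ in the graph of the checks kept so
far. The remaining graph has girth greater than $g$. In each later round, let
$K$ be the current set of checks. If for some $D\subset K$ and $j<J$ at least
$\beta^2n$ checks of $K\setminus D$ are $(D,j)$-bad, choose such a pair and
delete all of those checks. Otherwise stop. There are at most $\beta^{-2}$
later rounds.

\emph{Counting.} Suppose that $d\ge\kappa n$ checks are deleted in all. To
describe $\Gamma$, first list the set deleted in each round and the pairs
$(D,j)$ that were used. There are $e^{O(n)}$ such lists. Next give the
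neighborhoods of the checks that were never deleted, with at most $n^r$ choices
each. Then give the neighborhoods of the deleted checks, going through the
rounds in reverse order. When we reach a round with pair $(D,j)$, the graph
$\Gamma_D$ is already known, because $D$ survived that round. Each check deleted
in it thus has $O(n^{r-1/2})$ possible neighborhoods. Each check deleted in
round $0$ has $O(n^{r-1})$. As $rm=ln$, there are at most
$n^{ln-\kappa n/2}e^{O(n)}$ such graphs.

\emph{Interpolation.} It remains to prove the entropy estimate for the final
set $K$. Let $D$ omit each check of $K$ independently with probability $\beta$,
and let $j$ be uniform on $\{0,\dots,J-1\}$. Set
\[
\Phi(t)=\E_{D,j}\big[H(\sigma\mid W(D,t,j))\big].
\]
The omitted checks raise the entropy by at most $\beta Lm$ on average, and the
pins lower it by at most $\beta Ln$. Hence $\Phi(0)/(Ln)$ is within $\beta$ of
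$h(\Gamma_K,\ch)$, and $\Phi(m)/(Ln)$ is within $\beta$ of
$\widetilde h(\Gamma_K,\ch)$.

For $a\in K\setminus D$, let $\theta(D,a,j)\le L$ be the maximum over $k$ of the
left side of \eqref{eq:twist}, for the tuple $\partial a$ and the observation
$W(D,a,j)$. Observing a function of $\sigma$ lowers the entropy of $\sigma$ by
the conditional entropy of that function. Therefore
\[
|\Phi(a)-\Phi(a-1)|\le\E[\theta(D\setminus\{a\},a,j)]
=\beta^{-1}\E[\mathbf 1_{a\notin D}\,\theta(D,a,j)]
\]
for $a\in K$, while $\Phi(a)=\Phi(a-1)$ for $a\notin K$.

We have $\theta\le\beta$ unless $a$ has an unstable neighbor or is $(D,j)$-bad.
For fixed $D$, $a$ and $i$, the successive decreases of
$H(\sigma_i\mid W(D,a,j))$ in $j$ add up to at most $L$. So $i$ is unstable for
at most $L/\zeta\le\beta J$ values of $j$. Since the deletion has stopped, fewer
than $\beta^2n$ checks of $K\setminus D$ are bad for any pair $(D,j)$. Summing
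over $a$ gives
\[
|\Phi(m)-\Phi(0)|\le\beta m+r\beta Lm+\beta^{-1}L\beta^2n\le(r+2)\beta Ln .
\qedhere
\]
\end{proof}

\subsection{Proof of the Upper Bounds}

\begin{proof}[Proof of \eqref{eq:entup}]
We may assume $\gamma\le1$. Let $0<\varepsilon<\gamma/3$, take $w,L,g$ from
Proposition~\ref{prop:lift}, and set $\beta=\varepsilon/(r+4)$ and
$\kappa=\gamma-3\varepsilon$. By Proposition~\ref{prop:count} and
\eqref{eq:size}, outside an event of probability $n^{-\kappa n/2}e^{O(n)}$ there
is a set $K$ with
\[
\phi^*-2\varepsilon\le h(\Gamma_K)\le\phi^*+\kappa+2\varepsilon,\qquad
h(\Gamma_K)-\kappa\le h(\Gamma)\le h(\Gamma_K).
\]
These inequalities give $|h(\Gamma)-\phi^*|<\gamma$. As $\gamma$ and
$\varepsilon$ are arbitrary and $h$ is bounded, the limit $\bar h$ exists and
equals $\phi^*$, and \eqref{eq:entup} holds.
\end{proof}

\begin{proof}[Proof of \eqref{eq:bitup}]
By \eqref{eq:lip}, $\bar h(\ch_p)$ is continuous and nondecreasing in $p$, so it
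vanishes at $\pmap$. It is positive for the useless channel, so
$M:=M_1(\ch_{\pmap})>0$. Put $u=\pmap-p$. For both families,
$\ch_{\pmap}\succeq(1-u)\ch_p+u\Delta_0$. (For the BSC, replace the erasures by
random bits.) By Lemma~\ref{lem:fano}, $P(\Gamma,\ch_p)\ge\delta$ implies
$h(\Gamma,\ch_{\pmap})\ge Mu\delta$. Now \eqref{eq:entup} gives the claim with
$C_1=M/3$.
\end{proof}

\section{Constructions of Bad Codes}\label{sec:bad}

\subsection{Complete Components}

Arrange the first $kr$ variables and the first $kl$ checks into $k$ disjoint
complete bipartite graphs. Each of them carries a single parity-check code. For
$k=\Theta(n)$ the number of arrangements is
\[
\frac{(kr)!\,(kl)!}{r!^k\,l!^k\,k!}=n^{(r+l-1)k}e^{O(n)} .
\]
Put any regular graph on the remaining nodes. By \eqref{eq:size}, the graphs
obtained in this way have total probability
\begin{equation}\label{eq:cost}
n^{-(l-1)(r-1)k}e^{O(n)} .
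\end{equation}

\begin{proof}[Proof of \eqref{eq:entlow}]
By \eqref{eq:spc}, each component has entropy
$s(\ch)\ge r\bar h(\ch)+\frac{l-1}{r-1}s(\ch)$. Take
\[
k=\Big\lceil\frac{(r-1)(\gamma+\varepsilon)n}{(l-1)s(\ch)}\Big\rceil
\]
with $\varepsilon$ small. The assumption on $\gamma$ ensures that $n-kr$ is of
order $n$. By \eqref{eq:entup}, most choices of the remaining graph have entropy
per bit $\bar h(\ch)+o(1)$. For these choices $h\ge\bar h+\gamma$. Apply
\eqref{eq:cost} and let $\varepsilon\to0$.
\end{proof}

\subsection{Repeated Checks}

Complete components cost a fixed power of $n$ per erroneous bit. To obtain the
factor $\pmap-p$ in \eqref{eq:bitlow} we need a cheaper defect. We show that
repeating a small fraction of the checks lowers the threshold in proportion to
that fraction, and that the errors then spread over a fraction of the bits
which does not shrink with it.

Fix an integer $B$, let $N$ be a multiple of $rB$, and split $N$ variables into
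equal blocks $V_1,\dots,V_B$. The random graph $\Gamma^+\in\mathcal G_N$ has $l$
independent layers of checks. In layers $1$ and $2$, each block is partitioned
uniformly into checks, using a fixed set of labels for each block. Each other
layer is a uniform partition of all the variables. We obtain $\Gamma^-$ from
$\Gamma^+$ by replacing the checks of layer $2$ in $V_1$ with copies of the
checks of layer $1$ in $V_1$. Both graphs are simple and regular. They are
uniform on sets of respective sizes
\begin{equation}\label{eq:pm}
N^{lN}e^{O(N)}\qquad\text{and}\qquad N^{lN-N/B}e^{O(N)} .
\end{equation}

\begin{lem}\label{lem:light}
There are $\omega>0$ and $B_0$, depending only on $r$, such that for $B\ge B_0$
the following holds with probability $1-o(1)$. Both $\Gamma^+$ and $\Gamma^-$
have at most $N^{B+1}$ codewords of weight at most $\omega N$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:light}.
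\end{proof}

\begin{lem}\label{lem:jump}
Fix $\eta>0$, a channel and a pin rate $\rho\ge0$. Suppose that a graph in
$\mathcal G_N$ has at most $N^{B+1}$ codewords of weight at most $\omega N$. Let
$W$ consist of the channel outputs, the parities and the pins. If
$H(\sigma\mid W)\ge\eta N$, then the sampling decoder based on $W$ has bit-error
probability at least $\omega-o(1)$, and
$\frac1N\sum_iH(\sigma_i\mid W)\ge2\omega-o(1)$.
\end{lem}

\begin{proof}
Let $\mu$ be the posterior, and let $\sigma'$ be a sample from $\mu$ that is
independent of $\sigma$ given $W$. Lemma~\ref{lem:var}, applied with $L=1$ to
$W$ and to $(\sigma,W)$, shows that $\log\mu(\sigma)$ has variance $O(N)$. Since
$(\sigma',W)$ has the law of $(\sigma,W)$, we get
$\mu(\sigma')\le2^{-\eta N/2}$ with probability $1-o(1)$. At most $N^{B+1}$
words in the support of $\mu$ lie within distance $\omega N$ of $\sigma$. Those
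of mass at most $2^{-\eta N/2}$ have total mass $o(1)$. Thus $\sigma$ and
$\sigma'$ differ in at least $\omega N$ places with probability $1-o(1)$. This
is the first claim. The second follows from $h_2(q)\ge4q(1-q)$.
\end{proof}

By \eqref{eq:pm} and \eqref{eq:entup}, $h(\Gamma^+,\ch)$ tends to $\bar h(\ch)$
in probability. The sampling error never exceeds $2p$, so the two lemmas show in
passing that $\pmap\ge\omega/2>0$.

\begin{lem}\label{lem:gain}
If $B\ge B_0$ and $p'>\pmap$, then
$\E[h(\Gamma^-,\ch_{p'})]\ge\omega/(rB)-o(1)$.
\end{lem}

\begin{proof}
Let $W^\pm$ consist of the graph $\Gamma^\pm$, its parities and the channel
outputs. Let $\Pi$ be an independent round of pins of rate
$\rho=\bar h(\ch_{p'})/2>0$. The pins lower the entropy per bit by at most
$\rho$, so Lemmas~\ref{lem:light} and~\ref{lem:jump} apply to $\Gamma^+$ with
probability $1-o(1)$. The blocks play symmetric roles in $\Gamma^+$, and hence
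\begin{equation}\label{eq:unc}
\frac1{|V_1|}\sum_{i\in V_1}H(\sigma_i\mid W^+,\Pi)\ge2\omega-o(1).
\end{equation}

Let $a_1,a_2,\dots$ be the checks of layer $2$ in $V_1$ in the graph $\Gamma^+$.
Let $F_k$ consist of $W^-$ and of the neighborhoods and parities of
$a_1,\dots,a_{k-1}$. The repeated checks carry no new information, so
\[
H(\sigma\mid W^-)-H(\sigma\mid W^+)=\sum_kH(S_{a_k}\mid F_k,\partial a_k).
\]
Take $k\le N/(2rB)$ and list $\partial a_k$ in random order as $i_1,\dots,i_r$.
The $k$-th term is at least
$H(\sigma_{i_1}\mid F_k,i_1,\dots,i_r,\sigma_{i_2},\dots,\sigma_{i_r})$. Given
$F_k$ and $i_1$, the indices $i_2,\dots,i_r$ form a uniform tuple of distinct
elements from a set of size at least $N/(2B)-1$. With probability $1-o(1)$, at
least $r-1$ elements of this set are pinned. A tuple with the same law, together
with its values, can then be extracted from $\Pi$. The $k$-th term is therefore
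at least
\[
H(\sigma_{i_1}\mid F_k,i_1,\Pi)-o(1)\ge H(\sigma_{i_1}\mid W^+,i_1,\Pi)-o(1).
\]
The labels $a_1,a_2,\dots$ are exchangeable. So $i_1$ is uniform on $V_1$ and
independent of the graph with these labels erased. By \eqref{eq:unc}, the
$k$-th term is at least $2\omega-o(1)$, uniformly in $k$. Summing over
$k\le N/(2rB)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of \eqref{eq:bitlow}]
Let $u=\pmap-p$, and let $\Lambda$ be a Lipschitz constant of
$p\mapsto H(\ch_p)$ for $p\ge p_0$. Put $u_0=\omega/(4r\Lambda B_0)$.

Suppose first that $u\le u_0$, and take
$B=\lfloor\omega/(4r\Lambda u)\rfloor\ge B_0$. Lemma~\ref{lem:gain} with some
$p'\in(\pmap,\pmap+u]$, combined with \eqref{eq:lip}, gives
\[
\E[h(\Gamma^-,\ch_p)]\ge\frac{\omega}{rB}-2\Lambda u-o(1)\ge\frac{\omega}{2rB}-o(1).
\]
As $h\le1$, we have $h(\Gamma^-,\ch_p)\ge\omega/(4rB)$ with probability bounded
away from zero. By Lemmas~\ref{lem:light} and~\ref{lem:jump}, with probability
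bounded away from zero we also have $P(\Gamma^-,\ch_p)\ge\omega/2$.

Let $\delta\le\omega/4$, and let $N$ be the least multiple of $rB$ that is at
least $2\delta n/\omega$. Place one of these bad graphs on the first $N$
variables and any regular graph on the others. The result has $P\ge\delta$. By
\eqref{eq:size} and \eqref{eq:pm}, such graphs have total probability at least
$n^{-N/B}e^{-O(n)}$. Since $1/B\le8r\Lambda u/\omega$, we have
\[
N/B\le16r\Lambda\omega^{-2}\,\delta un+O(1),
\]
as required.

Now suppose that $u>u_0$. Let $\pi_0>0$ be the sampling error of the single
parity-check code on $\ch_{p_0}$. The error is no smaller on $\ch_p$. For
$\delta\le\pi_0/2$, use $k=\lceil\delta n/(r\pi_0)\rceil$ complete components,
which gives $P\ge\delta$. The exponent in \eqref{eq:cost} is at most
$l\delta un/(\pi_0u_0)+O(1)$. This proves \eqref{eq:bitlow} with
$\delta_0=\min(\omega/4,\pi_0/2)$.
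\end{proof}

\section{Path Forward}\label{sec:path}

\subsection{The Exact Rate}

Our upper and lower bounds agree only up to constant factors in the exponent.
We have not shown that $(n\ln n)^{-1}\ln\PP_\Gamma[P\ge\delta]$ converges. If it
does, its value should be set by the defect that causes the most damage for its
cost, and repeated checks need not be that defect. The constant $1/2$ in
\eqref{eq:entup} comes from Lemma~\ref{lem:var} and is probably not optimal.

\subsection{Unusually Good Codes}

Inequality \eqref{eq:entup} is two-sided. Graphs that decode beyond $\pmap$ thus
form at most a fraction $e^{-\Omega(n\log n)}$ of the ensemble. We have proved
no lower bound on this side.

\subsection{Irregular Ensembles}

Regularity enters through Proposition~\ref{prop:lift}, where all graphs of large
girth have the same local structure. In an irregular ensemble, the correlations
between neighboring degrees can be changed at a cost of only $e^{-O(n)}$. We
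expect speed $n$ in general, and speed $n\log n$ once the local statistics are
fixed.

\appendix

\section{Proof of Lemma~\ref{lem:fix}}\label{app:fix}

By the duality rule,
$\phi=H(\ch\circledast y^{\circledast l})-lH(y)+l(1-1/r)H(x^{\boxtimes r})$. Let
$d=\ch\circledast y^{\circledast(l-1)}-x$. Along the path $x+td$, the derivative
of $y$ at $t=0$ is $\dot y=(r-1)x^{\boxtimes(r-2)}\boxtimes d$. By
\eqref{eq:form}, the derivative of $\phi$ is
\[
l\langle x+d,\dot y\rangle-lH(\dot y)+lH(x\boxtimes\dot y)
=l\langle d,\dot y\rangle
=l(r-1)\sum_k\alpha_kM_k(x)^{r-2}M_k(d)^2 .
\]
This is positive unless $d=0$ or $x=\Delta_0$. If $x=\Delta_0$ and $d\ne0$, then
$\ch\ne\Delta_0$. Along the same path,
$y=\Delta_0+t^{r-1}(\ch^{\boxtimes(r-1)}-\Delta_0)$, and $\phi$ changes by
$lt^{r-1}\sum_k\alpha_kM_k(\ch)^r+O(t^r)$. This is positive for small $t>0$.
Hence every maximizer has $d=0$.

At a maximizer we therefore have
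$\ch\circledast y^{\circledast l}=x\circledast y$, and
\[
\phi^*(\ch)=\frac lrs(x)-(l-1)\langle x,y\rangle,\qquad
s(x)=rH(x)-H(x^{\boxtimes r}).
\]
Here $s(x)$ is the conditional entropy of the single parity-check code on the
channel $x$, and $\langle x,y\rangle$ is that of one of its bits. Any $r-1$ bits
determine the codeword, so $s(x)\le(r-1)\langle x,y\rangle$. Also $x\preceq\ch$,
so $s(x)\le s(\ch)$. This gives the upper bound in \eqref{eq:spc}. The lower
bound follows from $\phi(\Delta_\infty,\ch)=0$. Finally $s(\Delta_\infty)=0$ and
$s(\Delta_0)=r-1$. \qed

\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

By Lemma~\ref{lem:fix}, the constant profile $x^*$ is a fixed point of
\eqref{eq:de}. By monotonicity, each iterate is nondecreasing in $z$, satisfies
$v_z\succeq x^*$, and improves on the preceding iterate. The iterates thus
converge, and from now on $v_z,x_z,y_z,\bar y_z$ refer to the limit. All four
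are nondecreasing in $z$. They are constant for $z$ sufficiently negative. As
$z\to\infty$, $v_z$ and $x_z$ tend to some $x_\infty$, and $y_z$ and $\bar y_z$
tend to $x_\infty^{\boxtimes(r-1)}$. This proves the bound on $\bar y_z$.
Moreover
\[
\ch\circledast\bar y_z^{\circledast(l-1)}\succeq v_z\qquad\text{for all }z,
\]
with equality for $z\ge1$.

Write $\nabla x_z=x_{z+1}-x_z$, and similarly for the other sequences. Put
$F(y)=H(\ch\circledast y^{\circledast l})$ and
$\Xi(x)=H(x)-\frac1rH(x^{\boxtimes r})$, so that
$\phi=F(y)+l\,\Xi(x)-l\langle x,y\rangle$. Changing one factor at a time and
using \eqref{eq:form} and \eqref{eq:mono}, we get
\begin{align*}
F(\bar y_{z+1})-F(\bar y_z)
&=\sum_{j=0}^{l-1}\big\langle\ch\circledast\bar y_z^{\circledast j}\circledast
\bar y_{z+1}^{\circledast(l-1-j)},\nabla\bar y_z\big\rangle
\ge l\langle v_z,\nabla\bar y_z\rangle,\\
\Xi(x_{z+1})-\Xi(x_z)
&=\frac1r\sum_{j=0}^{r-1}\big\langle x_z^{\boxtimes j}\boxtimes
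x_{z+1}^{\boxtimes(r-1-j)},\nabla x_z\big\rangle
\ge\langle y_z,\nabla x_z\rangle .
\end{align*}
Rearranging nonnegative terms gives
$\sum_z\langle v_z,\nabla\bar y_z\rangle=\sum_z\langle x_z,\nabla y_z\rangle$.
We also have
\[
\langle x_{z+1},y_{z+1}\rangle-\langle x_z,y_z\rangle
=\langle x_z,\nabla y_z\rangle+\langle y_z,\nabla x_z\rangle
+\langle\nabla x_z,\nabla y_z\rangle .
\]
Summing over $z$ yields
\[
\phi(x_\infty,\ch)-\phi(x^*,\ch)\ge-l\sum_z\langle\nabla x_z,\nabla y_z\rangle .
\]
Since $\nabla x_z=(v_{z+1}-v_{z+1-w})/w$, property \eqref{eq:mono} gives
$\langle\nabla x_z,\nabla y_z\rangle\le H(\nabla y_z)/w$. The numbers
$H(\nabla y_z)$ add up to at most one. \qed

\section{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

The value of $\zeta$ is chosen in Step 3. Let $A$ be a set of stable variables.
For $i\in A$, independently, let $Z_i$ be an erasure with probability $1-\rho$,
and otherwise the output of a fixed finite channel with input $\sigma_i$. Write
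$Z=(Z_i)_{i\in A}$. The vector $Z_{<i}$ is a degraded version of a round of
pins, and so
\begin{equation}\label{eq:tc}
\sum_{i\in A}H(Z_i\mid W)-H(Z\mid W)=\sum_{i\in A}I(Z_i;Z_{<i}\mid W)
\le\rho\sum_{i\in A}I(\sigma_i;Z_{<i}\mid W)\le\rho\zeta|A| .
\end{equation}

\emph{Step 1: correlations under the posterior.} Let $\xi$ be a fixed tuple of
at most $r$ symbols. Take the channel to be the identity. By \eqref{eq:tc} and
subadditivity of $H(Z\mid W,\xi)$,
\[
\rho\sum_{i\in A}I(\sigma_i;\xi\mid W)=\sum_{i\in A}I(Z_i;\xi\mid W)
\le I(Z;\xi\mid W)+\rho\zeta|A|\le rL+\rho\zeta|A| .
\]
Hence at most $rL/(\rho\zeta)$ stable variables have
$I(\sigma_i;\xi\mid W)>2\zeta$.

\emph{Step 2: correlations between the marginals.} For
$\lambda\in[0,1]^\Sigma$ and a law $\mu$ on $\Sigma$, set
$f_\lambda(\mu)=h_2(\mu\cdot\lambda)$. Take the binary-output channel that emits
$1$ with probability $\lambda(\sigma_i)$. Let $G=-\log_2\PP(Z\mid W)$. Both $W$
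and $(W,Z)$ are local observations, so $\Var G=O(n)$ by Lemma~\ref{lem:var}.
The entropy of $Z$ given the value of $W$ is
\[
\E[G\mid W]=|A|h_2(\rho)+\rho\sum_{i\in A}f_\lambda(\mu_i)-\Theta(W).
\]
Here $\Theta(W)\ge0$ is the defect in the subadditivity of entropy, and
$\E\,\Theta\le\rho\zeta|A|$ by \eqref{eq:tc}. For any function $U$ of $W$ with
values in $[0,1]$, it follows that
\[
\rho\Big|\sum_{i\in A}\Cov(U,f_\lambda(\mu_i))\Big|
\le\sqrt{\Var G}+\E\,\Theta\le O(\sqrt n)+\rho\zeta|A| .
\]
Apply this to the set of stable $i$ whose covariance exceeds $2\zeta$, and to the
set of those whose covariance is below $-2\zeta$. We find that only $O(\sqrt n)$
stable variables have $|\Cov(U,f_\lambda(\mu_i))|>2\zeta$.

\emph{Step 3: approximation.} The functions $f_\lambda$ span a dense subspace of
the continuous functions on the simplex. To see this, take
$\lambda=\frac13+t\psi$ with $\psi\in\mathbb R^\Sigma$ and differentiate at
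$t=0$. No derivative of $h_2$ vanishes at $1/3$, so the closed span contains
every power $(\mu\cdot\psi)^d$, and hence every polynomial.

Let $\Psi_k(\nu_1,\dots,\nu_r)$ be the entropy of $\prod_jT^{k_j}\xi_j$ for
independent $\xi_j$ with laws $\nu_j$. This function is continuous. We can thus
choose a finite set $\mathcal L$ such that each $\Psi_k$ is uniformly within
$\beta/8$ of a linear combination of products $\prod_jf_{\lambda_j}(\nu_j)$ with
$\lambda_j\in\mathcal L$. The set and the coefficients depend only on
$L,r,\beta$.

Choose a tuple of stable variables one entry at a time. By Steps 1 and 2, all
but $O(n^{r-1/2})$ tuples satisfy
\[
I(\sigma_{i_t};\sigma_{i_1},\dots,\sigma_{i_{t-1}}\mid W)\le2\zeta,\qquad
\Big|\Cov\Big(\prod_{j<t}f_{\lambda_j}(\mu_{i_j}),
f_{\lambda_t}(\mu_{i_t})\Big)\Big|\le2\zeta
\]
for all $t\le r$ and all $\lambda_j\in\mathcal L$. Fix such a tuple, and let
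$\zeta$ be small in terms of $L,r,\beta$.

The first condition bounds the mean relative entropy between the joint posterior
of the tuple and the product of its marginals by $2r\zeta$. By Pinsker's
inequality and the uniform continuity of entropy,
$H(\prod_jT^{k_j}\sigma_{i_j}\mid W)$ is within $\beta/8$ of
$\E\,\Psi_k(\mu_{i_1},\dots,\mu_{i_r})$.

The second condition shows that the mean of each product
$\prod_jf_{\lambda_j}(\mu_{i_j})$ is within $2r\zeta$ of the product of the
means. So $\E\,\Psi_k(\mu_{i_1},\dots,\mu_{i_r})$ is within $3\beta/8$ of
$\E\,\Psi_k(\mu'_1,\dots,\mu'_r)$, where the $\mu'_j$ are independent and
$\mu'_j$ has the law of $\mu_{i_j}$.

By shift invariance and independence, each $\mu'_j$ can be rotated separately
without changing the joint law. The last expectation therefore does not depend on
$k$. Both entropies in \eqref{eq:twist} are within $\beta/2$ of it. \qed

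\section{Proof of Lemma~\ref{lem:light}}\label{app:light}

Every codeword of $\Gamma^+$ is a codeword of $\Gamma^-$, so it suffices to treat
$\Gamma^-$. Put $b=er/2$. Consider a uniform partition of $N'$ variables into
checks, and a fixed set of $d$ of these variables. If the set meets every check
evenly, then $d$ is even and the set lies in at most $d/2$ checks. For
$d/2\le N'/r$ this has probability at most
\[
\binom{N'/r}{d/2}\Big(\frac{rd}{2N'}\Big)^d\le\Big(\frac{bd}{N'}\Big)^{d/2}.
\]
For larger $d$ the right side exceeds one, so the bound holds for all $d$.

Consider the words with weight $d_j$ in $V_j$ and total weight
$0<d\le\omega N$. Use layer $1$ in all blocks, layer $2$ in the blocks $j\ge2$,
and layer $3$. With the convention that factors with exponent zero equal one,
the expected number of such codewords is at most
\[
\prod_{j\ge1}\Big(\frac{eN}{Bd_j}\Big)^{d_j}\Big(\frac{bBd_j}{N}\Big)^{d_j/2}
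\prod_{j\ge2}\Big(\frac{bBd_j}{N}\Big)^{d_j/2}\Big(\frac{bd}{N}\Big)^{d/2}
=(eb)^d\Big(\frac{d}{Bd_1}\Big)^{d_1/2}\Big(\frac{bd}{N}\Big)^{(d-d_1)/2}.
\]
Since $(d/d_1)^{d_1}\le e^d$, this is at most
$[e^3b^2\max(1/B,b\omega)]^{d/2}$. It is at most one if
$B\ge B_0=\lceil e^3b^2\rceil$ and $\omega=(eb)^{-3}$. There are at most
$(N+1)^B$ vectors $(d_j)$, including the zero vector. Markov's inequality
finishes the proof. \qed

\end{document}
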